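# A Short Proof of the Sensitivity Theorem for Generalized Nonlinear Implicit Quasi-variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Jeong's theorem that a parametric generalized nonlinear implicit quasi-variational inclusion in $L_p$ $(2\le p<\infty)$ has a nonempty solution set which is Lipschitz in the parameter. We use his Lipschitz and accretivity assumptions and his requirement that the contraction constant be less than one. No fixed point theorem is used. Examples show that two points of the original statement need correction: the solution set need not be closed, and the printed condition on the constants does not ensure solvability when its auxiliary number $\varepsilon$ is positive.

*Mathematics Subject Classification:* 49J40, 90C33.
*Key words and phrases:* variational inclusion, resolvent operator, error bound, sensitivity analysis.

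## 1. Introduction

Sensitivity analysis asks how far the solutions of a variational problem move when its data change. Dafermos [3] treated this question for variational inequalities by means of projections, and Ding and Luo [5] extended that method to set-valued data. Resolvents took the place of projections in the Hilbert space results of Park and Jeong [12] and Ding [4]. Jeong [8, Theorems 3.2 and 3.3] then treated implicit quasi-variational inclusions in $L_p$.

The proof in [8] makes two separate chains of estimates for a set-valued mapping $F$. It also quotes three results: an $L_p$ inequality from Chidume [2], the fixed point theorem of Nadler [11], and the stability lemma of Lim [10]. Later work such as [9] likewise relies on fixed point sets of set-valued contractions.

In this paper, we write the resolvent mapping in the form $h+R(f-h)$. One inequality then replaces both chains of estimates. One geometric series, applied to the unknown together with its five selections, gives an error bound which replaces both Nadler's theorem and Lim's lemma. The $L_p$ inequality is proved in a few lines.

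This also repairs a gap. Nadler's theorem and Lim's lemma require closed values, which $F$ need not have. Indeed, the assertion in [8] that the solution set is closed in $L_p$ is false. We prove it when $F$ has closed values, in particular for compact-valued data. All the other conclusions hold without this restriction, with constants no larger than those of [8]. The condition on the constants is discussed in Remark 3.4.

The individual devices are known. Successive selection is due to Nadler [11], and making the selections converge too is common in algorithms for inclusions; see Agarwal, Huang and Cho [1]. Bounding the distance to a solution by the first step of an iteration is the idea behind [10] and Dontchev and Hager [6]. Durea and Strugariu [7] use graphs in product spaces and error bounds to obtain local results, by way of Ekeland's principle. The calculation in Lemma 2.1 is that of Pinelis [13, Proposition 2.1]. Our contribution is the short route to Jeong's theorem and the two corrections.

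## 2. Preliminaries

Throughout, $E$ is a real space $L_p$ or $l_p$ with $2\le p<\infty$. Its normalized duality mapping is $j(x)=\|x\|^{2-p}|x|^{p-2}x$, with $j(0)=0$. We write $d(x,U)$ for the distance from a point to a set, $H$ for the Hausdorff distance between nonempty sets, and $CB(E)$ for the nonempty closed bounded subsets of $E$.

A mapping $Q:E\to2^E$ is *accretive* if $\langle q-q',j(y-y')\rangle\ge0$ whenever $q\in Q(y)$ and $q'\in Q(y')$. It is *$m$-accretive* if also $I+\rho Q$ is onto for each $\rho>0$. In that case $(I+\rho Q)^{-1}$ is defined on all of $E$. It is single-valued and nonexpansive, because
$$\|y-y'\|^2\le\langle (y+\rho q)-(y'+\rho q'),\,j(y-y')\rangle .$$

Let $\Omega\subset E$ be a nonempty open set of parameters. The data are mappings
$$A,B,C,D,G:E\times\Omega\to CB(E),\qquad m:E\times\Omega\to E,$$
$$N:E\times E\times\Omega\to E,\qquad M:E\times E\times\Omega\to2^E,$$
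where each $M(\cdot,z,\lambda)$ is $m$-accretive. Let $\Gamma(\lambda)$ be the set of all $P=(x,u,v,w,z,s)\in E^6$ with
$$u\in A(x,\lambda),\quad v\in B(x,\lambda),\quad w\in C(x,\lambda),\quad z\in D(x,\lambda),\quad s\in G(x,\lambda).$$
We say that such a $P$ lies *over* $x$. The problem of [8] is to find $P\in\Gamma(\lambda)$ satisfying
$$0\in M(s-m(w,\lambda),z,\lambda)+N(u,v,\lambda).\tag{2.1}$$
The *solution set* $S(\lambda)\subset E$ consists of the first coordinates of these $P$. When $p=2$, $m=0$ and $M$ is a subdifferential, (2.1) is a mixed variational inequality, and includes the problem of [12].

Lipschitz continuity of a set-valued mapping refers to $H$. A Lipschitz constant in one variable is always uniform in the other variables.

**Definition 2.1.** Let $\delta,\alpha>0$. The following inequalities are required for all $x,x',v\in E$ and $\lambda\in\Omega$.

(i) $G$ is *$\delta$-strongly accretive* if, for $s\in G(x,\lambda)$ and $s'\in G(x',\lambda)$,
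$$\langle s-s',j(x-x')\rangle\ge\delta\|x-x'\|^2.$$

(ii) $N$ is *$\alpha$-strongly monotone with respect to $A$* if, for $u\in A(x,\lambda)$ and $u'\in A(x',\lambda)$,
$$\langle N(u,v,\lambda)-N(u',v,\lambda),j(x-x')\rangle\ge\alpha\|x-x'\|^2.$$

In (ii) we pair with $j(x-x')$, as is done in [8, (3.7)].

**Lemma 2.1.** *If $x,y\in E$ satisfy $\langle y,j(x)\rangle\ge a\|x\|^2$ and $\|y\|\le b\|x\|$, then*
$$\|x-y\|^2\le\big(1-2a+(p-1)b^2\big)\|x\|^2 .$$

*Proof.* Put $\varphi(t)=\|x-ty\|$. By Taylor's formula it suffices to show that
$$(\varphi^2)'(0)=-2\langle y,j(x)\rangle,\qquad(\varphi^2)''\le2(p-1)\|y\|^2 .$$
If $x=t_0y$ for some real $t_0$, both follow from $\varphi^2=(t-t_0)^2\|y\|^2$. Otherwise $\varphi>0$, and $\varphi^p=\int|x-ty|^p$ is $C^2$ by dominated convergence. Differentiating once gives the first formula. Differentiating twice and using Hölder's inequality gives
$$\varphi\varphi''+(p-1)(\varphi')^2=(p-1)\varphi^{2-p}\int|x-ty|^{p-2}y^2\le(p-1)\|y\|^2 .$$
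Since $p\ge2$, the left side is at least $\frac12(\varphi^2)''$. □

## 3. Sensitivity analysis of the solution set

Fix $\rho>0$ and write $R_{z,\lambda}=(I+\rho M(\cdot,z,\lambda))^{-1}$. For $P\in E^6$ and $\lambda\in\Omega$, put
$$h=x-s+m(w,\lambda),\qquad f=x-\rho N(u,v,\lambda),\qquad T_\lambda(P)=h+R_{z,\lambda}(f-h).$$
The set-valued mapping of [8] is then
$$F(x,\lambda)=\{T_\lambda(P):P\in\Gamma(\lambda)\text{ lies over }x\}.$$
Primes denote the quantities belonging to a second pair $(P',\lambda')$. We write $\Delta x=x-x'$, $\Delta h=h-h'$, and so on.

**Theorem 3.1.** *A point $P\in\Gamma(\lambda)$ satisfies (2.1) if and only if $T_\lambda(P)=x$. Moreover, for all $(P,\lambda),(P',\lambda')\in E^6\times\Omega$,*
$$\|T_\lambda(P)-T_{\lambda'}(P')\|\le2\|\Delta h\|+\|\Delta f\|+\sup_{e\in E}\|R_{z,\lambda}(e)-R_{z',\lambda'}(e)\|.\tag{3.1}$$

*Proof.* With $y=s-m(w,\lambda)$, the equation $T_\lambda(P)=x$ reads $R_{z,\lambda}(y-\rho N(u,v,\lambda))=y$. This means $-N(u,v,\lambda)\in M(y,z,\lambda)$. For (3.1), add and subtract $R_{z,\lambda}(f'-h')$ and use the nonexpansiveness of $R_{z,\lambda}$. □

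**Theorem 3.2.** *Assume the following.*

(a) *$A,B,C,D,G$ are Lipschitz in $x$ with constants $\lambda_A,\lambda_B,\lambda_C,\lambda_D,\lambda_G$, and $G$ is $\delta$-strongly accretive.*

(b) *$N$ is $\beta$-Lipschitz in $u$, $\xi$-Lipschitz in $v$ and $\alpha$-strongly monotone with respect to $A$, and $m$ is $\eta$-Lipschitz in $w$.*

(c) *$\|R_{z,\lambda}(e)-R_{z',\lambda}(e)\|\le\mu\|z-z'\|$ for all $z,z',e\in E$ and $\lambda\in\Omega$.*

*Put $\kappa=\sqrt{1-2\delta+(p-1)\lambda_G^2}$ and $\tau=\sqrt{1-2\rho\alpha+(p-1)\rho^2\beta^2\lambda_A^2}$, and suppose that*
$$\theta:=2(\kappa+\eta\lambda_C)+(\tau+\rho\xi\lambda_B)+\mu\lambda_D<1.\tag{3.2}$$
*Then the following hold for every $\lambda\in\Omega$.*

(1) *$H(F(x,\lambda),F(x',\lambda))\le\theta\|x-x'\|$ for all $x,x'\in E$.*

(2) *$S(\lambda)$ is nonempty, and every $P\in\Gamma(\lambda)$ satisfies*
$$d(x,S(\lambda))\le\frac{\|x-T_\lambda(P)\|}{1-\theta}.\tag{3.3}$$

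(3) *The solutions $P$ of (2.1) form a closed subset of $E^6$. The set $S(\lambda)$ is closed if $F(\cdot,\lambda)$ has closed values, in particular if $A,B,C,D,G$ have compact values.*

*Proof.* Since $\theta$ is continuous in $\lambda_A,\dots,\lambda_G$, it suffices to argue with these five constants slightly increased, and then let them decrease to their given values. After this increase, for every $P\in\Gamma(\lambda)$ and $x'\in E$ there is $P'\in\Gamma(\lambda)$ over $x'$ such that, coordinate by coordinate,
$$(\|\Delta u\|,\|\Delta v\|,\|\Delta w\|,\|\Delta z\|,\|\Delta s\|)\le(\lambda_A,\lambda_B,\lambda_C,\lambda_D,\lambda_G)\,\|\Delta x\|.\tag{3.4}$$
For $x'\ne x$ this follows from the definition of $H$, and for $x'=x$ we take $P'=P$.

(1). For such a pair, apply Lemma 2.1 to $\Delta x$, first with $y=\Delta s$ and then with $y=\rho(N(u,v,\lambda)-N(u',v,\lambda))$. It bounds $\|\Delta x-y\|$ by $\kappa\|\Delta x\|$ and by $\tau\|\Delta x\|$, respectively. Hence
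$$\|\Delta h\|\le\kappa\|\Delta x\|+\eta\|\Delta w\|,\qquad\|\Delta f\|\le\tau\|\Delta x\|+\rho\xi\|\Delta v\|.$$
Now (3.1), (c) and (3.4) give
$$\|T_\lambda(P)-T_\lambda(P')\|\le\theta\|\Delta x\|.\tag{3.5}$$
Since $P$ is arbitrary and $x,x'$ can be interchanged, (1) follows.

(2). The mapping $T_\lambda$ is continuous by (3.1), (b) and (c). The set $\Gamma(\lambda)$ is closed: if $P_n\in\Gamma(\lambda)$ and $P_n\to P$, then
$$d(u,A(x,\lambda))\le\|u-u_n\|+\lambda_A\|x_n-x\|\to0,$$
and likewise for $v,w,z,s$.

Start from any $P_0\in\Gamma(\lambda)$. Given $P_n$, choose $P_{n+1}\in\Gamma(\lambda)$ over $x_{n+1}=T_\lambda(P_n)$ as in (3.4). By (3.5),
$$\|x_{n+1}-x_n\|\le\theta^n\|x_1-x_0\|.$$
By (3.4), the increments of the other five coordinates are summable as well. So $P_n$ converges to some $P_*\in\Gamma(\lambda)$, and $T_\lambda(P_*)=\lim x_{n+1}=x_*$. Thus $x_*\in S(\lambda)$ and $\|x_0-x_*\|\le\|x_0-x_1\|/(1-\theta)$, which gives (3.3).

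(3). The solutions are the points of the closed set $\Gamma(\lambda)$ at which the continuous mapping $P\mapsto T_\lambda(P)-x$ vanishes. If $x_n\in S(\lambda)$ and $x_n\to x$, then (1) gives $d(x,F(x,\lambda))\le(1+\theta)\|x-x_n\|\to0$. So $x\in S(\lambda)$ when $F(x,\lambda)$ is closed. For compact-valued data, $F(x,\lambda)$ is a continuous image of a compact set. □

**Theorem 3.3.** *In addition to the hypotheses of Theorem 3.2, let $A,B,C,D,G,m,N$ and $R_{z,\lambda}(e)$ be Lipschitz in $\lambda$ with constants $l_A,l_B,l_C,l_D,l_G,l_m,l_N$ and $l_R$. Then*
$$H(S(\lambda),S(\lambda'))\le\frac{L}{1-\theta}\|\lambda-\lambda'\|\qquad(\lambda,\lambda'\in\Omega),$$
*where*
$$L=2(l_G+\eta l_C+l_m)+\rho(\beta l_A+\xi l_B+l_N)+(\mu l_D+l_R).$$

*Proof.* As before, we may slightly increase $l_A,\dots,l_G$. Let $x\in S(\lambda)$, and let $P\in\Gamma(\lambda)$ be a solution over $x$. Choose $P'\in\Gamma(\lambda')$ over the same $x$ with
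$$(\|\Delta u\|,\|\Delta v\|,\|\Delta w\|,\|\Delta z\|,\|\Delta s\|)\le(l_A,l_B,l_C,l_D,l_G)\,\|\Delta\lambda\|.$$
Since $\Delta x=0$, the three terms on the right of (3.1) are at most $\|\Delta\lambda\|$ times the corresponding three terms of $L$. Since $T_\lambda(P)=x$, we obtain $\|x-T_{\lambda'}(P')\|\le L\|\Delta\lambda\|$. By (3.3) at $\lambda'$,
$$d(x,S(\lambda'))\le\frac{L}{1-\theta}\|\Delta\lambda\|.$$
Take the supremum over $x\in S(\lambda)$, and then interchange $\lambda$ and $\lambda'$. □

This completes the proof of the sensitivity theorem. The rest of the section compares our statement with that of [8].

**Remark 3.4.** Put $a=\sqrt{p-1}\,\beta\lambda_A$, $b=\xi\lambda_B$ and $k=2\kappa+(1+\varepsilon)(\mu\lambda_D+2\eta\lambda_C)$. In place of (3.2), the condition printed in [8] is
$$\begin{gathered}a>b,\qquad k+(1+\varepsilon)\rho b<1,\qquad\alpha>(1-k)b+\sqrt{(a^2-b^2)(2k-k^2)},\\[2pt]
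\left|\rho-\frac{\alpha-(1+\varepsilon)(1-k)b}{(1+\varepsilon)^2(a^2-b^2)}\right|<\frac{\sqrt{(\alpha-(1-k)b)^2-(a^2-b^2)(2k-k^2)}}{a^2-b^2}.\end{gathered}\tag{3.6}$$
The number $\varepsilon$ is a tolerance in the choice of selections and is not quantified there. Condition (3.6) is used only to assert that
$$\theta_\varepsilon:=k+\sqrt{1-2\rho\alpha+(1+\varepsilon)^2\rho^2a^2}+(1+\varepsilon)\rho b<1,$$
an inequality which is part of the statement of [8, Theorem 3.2]. Since $\theta=\theta_0\le\theta_\varepsilon$, our theorems apply whenever that inequality holds for some $\varepsilon\ge0$. Our constants $\theta$ and $L/(1-\theta)$ are those of [8] at their smallest value, $\varepsilon=0$.

For $\varepsilon=0$, condition (3.6) does imply (3.2). Indeed, squaring its last inequality gives
$$(a^2-b^2)\rho^2-2(\alpha-(1-k)b)\rho+2k-k^2<0,$$
that is, $\tau^2<(1-k-\rho b)^2$. Since $k+\rho b<1$, we get $\theta=k+\tau+\rho b<1$. For $\varepsilon>0$, condition (3.6) alone need not even give a solution, as part (ii) of the next example shows.

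**Example 3.5.** Let $E=l_2$ with unit vectors $e_n$, and let $K$ be the bounded linear operator with $Ke_n=e_n/n$. Take the following data, independent of $\lambda$:
$$A(x)=G(x)=\{x\},\quad C(x)=\{0\},\quad m=0,\quad N(u,v)=u-Kv,\quad M(y,z)=\{z\},$$
and let $B$ be constant. Then (2.1) reads $x=Kv-z$, and $R_{z,\lambda}(e)=e-\rho z$. The domain condition of [8], which we did not need, holds because $M(\cdot,z)$ has domain $E$.

We may take $\alpha=\beta=\xi=\eta=\lambda_A=\lambda_G=1$ and $\mu=\rho$, with $1-\delta$, $\lambda_B$ and $\lambda_C$ positive and arbitrarily small. Letting these three numbers tend to zero shows that (3.6) holds for small values of them, provided that
$$|\rho-(1+\varepsilon)^{-2}|<1-(1+\varepsilon)\rho\lambda_D.\tag{3.7}$$

(i) *The solution set need not be closed.* Let $B(x)=\{e_n:n\ge1\}\in CB(E)$, $D(x)=\{0\}$ and $\rho=1$. Here $\lambda_D$ may also be arbitrarily small. So (3.2) holds, as does (3.7) for any given $\varepsilon\ge0$. But
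$$S(\lambda)=F(x,\lambda)=\{e_n/n:n\ge1\},$$
which is not closed.

(ii) *Condition (3.6) with $0<\varepsilon\le1$ does not imply solvability.* Let $B(x)=\{0\}$, $D(x)=\{e_1-x\}$, $\lambda_D=1$ and $\rho=\frac14$. Then (3.7) holds, since
$$0\le(1+\varepsilon)^{-2}-\tfrac14\le\tfrac34-\tfrac\varepsilon2<\tfrac34-\tfrac\varepsilon4 .$$
But (2.1) reads $x=x-e_1$, which has no solution.

## References

[1] R. P. Agarwal, N. J. Huang and Y. J. Cho, *Generalized nonlinear mixed implicit quasi-variational inclusions with set-valued mappings*, J. Inequal. Appl., **7(6)**(2002), 807-828.

[2] C. E. Chidume, *An iterative process for nonlinear Lipschitzian strongly accretive mappings in $L_p$ spaces*, J. Math. Anal. Appl., **151(2)**(1990), 453-461.

[3] S. Dafermos, *Sensitivity analysis in variational inequalities*, Math. Oper. Res., **13**(1988), 421-434.

[4] X. P. Ding, *Sensitivity analysis for generalized nonlinear implicit quasi-variational inclusions*, Appl. Math. Lett., **17**(2004), 225-235.

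[5] X. P. Ding and C. L. Luo, *On parametric generalized quasi-variational inequalities*, J. Optim. Theory Appl., **100(1)**(1999), 195-205.

[6] A. L. Dontchev and W. W. Hager, *An inverse mapping theorem for set-valued maps*, Proc. Amer. Math. Soc., **121**(1994), 481-489.

[7] M. Durea and R. Strugariu, *Filling the gap between metric regularity and fixed points: the linear openness of compositions*, arXiv:1101.5959 (2011).

[8] J. U. Jeong, *Sensitivity analysis for generalized nonlinear implicit quasi-variational inclusions*, Kyungpook Math. J., **46**(2006), 345-356.

[9] F. A. Khan, A. M. Alanazi, J. Ali and D. J. Alanazi, *Parametric generalized multi-valued nonlinear quasi-variational inclusion problem*, Nonlinear Funct. Anal. Appl., **26(5)**(2021), 917-933.

[10] T. C. Lim, *On fixed point stability for set-valued contractive mappings with applications to generalized differential equations*, J. Math. Anal. Appl., **110**(1985), 436-441.

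[11] S. B. Nadler, *Multi-valued contraction mappings*, Pacific J. Math., **30**(1969), 475-488.

[12] J. Y. Park and J. U. Jeong, *Parametric generalized mixed variational inequalities*, Appl. Math. Lett., **17**(2004), 43-48.

[13] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., **22**(1994), 1679-1706.
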